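\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Differentiable weak simpliciality]{Strongly convex problems are\\ differentiably weakly simplicial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Weak simpliciality of a multi-objective optimization problem means that a simplex can be mapped onto the Pareto set so that its faces go onto the Pareto sets of the subproblems.
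Mizota, Hamada and Ichiki found a continuous mapping of this kind for every unconstrained strongly convex problem.
We prove that the mapping can be chosen Lipschitz and differentiable at every point, with no differentiability assumption on the objectives.
The same mapping gives a differentiable parametrization of the Pareto front, and the result for Pareto sets holds under arbitrary closed convex constraints.
Differentiability cannot be improved to continuous differentiability, and strong convexity cannot be relaxed to strict convexity.
The main step is a theorem of real analysis: for every null set in $\R^d$, some differentiable Lipschitz mapping uniformly close to the identity has zero derivative on the whole preimage of that set.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Let $f_1,\dots,f_m$ be functions on a set $X\subseteq\R^n$ that are to be minimized together.
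The best compromises among them form the Pareto set, and their values form the Pareto front.
The problem is called $C^r$ weakly simplicial when a $C^r$ mapping carries the faces of a simplex onto the Pareto sets of the corresponding subproblems.
The regularity of this mapping governs how well it can be approximated by polynomial surfaces.

For unconstrained strongly convex problems of class $C^r$, a mapping of class $C^{r-1}$ was obtained by Hamada, Hayano, Ichiki, Kabata and Teramoto \cite{HHIKT} for $r\ge2$, and by Hamada and Ichiki \cite{HI} for $r=1$.
Mizota, Hamada and Ichiki \cite{MHI} dropped the differentiability of the objectives and obtained a continuous, in fact $\frac12$-H\"older, mapping.
All three papers use the mapping that sends a weight to the minimizer of the weighted sum.
Lipschitz estimates for it under smoothness assumptions appear in \cite{RSM}, and it is described for constrained quadratic problems in \cite{ABOT}.
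However, it can fail to be differentiable even for $C^1$ objectives \cite[Remark~6]{HI}.
As we shall see, the Pareto set itself can have a dense set of corners.

In this paper, we prove that an everywhere differentiable parametrization nevertheless always exists.
A Lipschitz parametrization is not hard to find, and it is differentiable outside a null set.
The difficulty is to remove this null set.
For curves, that is, for two objectives, this can be done by a classical change of variable going back to Zahorski \cite{Z} and Choquet \cite{C}; see also \cite{BG}.
That argument integrates a weight along the line and does not extend to several variables.
We construct a suitable change of variables in every dimension; we know of no earlier result of this kind in dimension two or more.

Section~\ref{sec:main} contains the definitions and the statements.
The lemmas of Section~\ref{sec:pre} lead to the proofs in Section~\ref{sec:proof}.
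Section~\ref{sec:app} gives a consequence for B\'ezier simplices, and Section~\ref{sec:con} closes the paper.

\section{Main result}\label{sec:main}

Put $M=\{1,\dots,m\}$, and let $|x|$ denote the Euclidean norm.
For $f=(f_1,\dots,f_m):X\to\R^m$, the \emph{Pareto set} $X^*(f)$ consists of those $x\in X$ for which no $y\in X$ satisfies both $f(y)\ne f(x)$ and $f_i(y)\le f_i(x)$ for all $i$.
For $\emptyset\ne I\subseteq M$, write $f_I=(f_i)_{i\in I}$ and
\[
\Delta^{m-1}=\Big\{w\in\R^m \Bigm| w_i\ge0,\ \sum_i w_i=1\Big\},\qquad
\Delta_I=\{w\in\Delta^{m-1}\mid w_i=0\ (i\notin I)\}.
\]

\begin{definition}
Consider mappings $\phi:\Delta^{m-1}\to X^*(f)$ such that
\begin{equation}\label{eq:faces}
\phi(\Delta_I)=X^*(f_I)\qquad(\emptyset\ne I\subseteq M).
\end{equation}
As in \cite{HI,MHI}, the problem of minimizing $f$ is \emph{$C^r$ weakly simplicial} if some such $\phi$ is of class $C^r$.
We call it \emph{differentiably weakly simplicial} if some such $\phi$ is the restriction of a differentiable Lipschitz mapping $\R^m\to\R^n$.
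\end{definition}

Here and below, a differentiable mapping is one that is Fr\'echet differentiable at \emph{every} point.
The new property lies between $C^0$ and $C^1$ weak simpliciality.

For convex $X$, the mapping $f$ is \emph{strongly convex} if, for some $\alpha>0$,
\[
f_i(tx+(1-t)y)\le tf_i(x)+(1-t)f_i(y)-\tfrac{\alpha}{2}t(1-t)|x-y|^2
\]
whenever $i\in M$, $x,y\in X$ and $0\le t\le1$.
When $X=\R^n$, such a mapping is automatically Lipschitz on bounded sets.
The known result is as follows.

\begin{theorem}[\cite{MHI}]\label{thm:old}
Every strongly convex $f:\R^n\to\R^m$ defines a $C^0$ weakly simplicial problem.
\end{theorem}

Our main theorem strengthens its conclusion and allows constraints.

\begin{theorem}\label{thm:main}
Let $X\subseteq\R^n$ be non-empty, closed and convex, and let $f:X\to\R^m$ be continuous and strongly convex.
Then the problem of minimizing $f$ is differentiably weakly simplicial.
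If $f$ is Lipschitz on bounded sets, in particular if $X=\R^n$, then $\phi$ can be chosen so that $f\circ\phi$ is also the restriction of a differentiable Lipschitz mapping.
\end{theorem}

The theorem is sharp in two respects.

\begin{proposition}\label{prop:sharp}
\begin{enumerate}
\item For all $m,n\ge2$, there is a strongly convex $C^1$ mapping $\R^n\to\R^m$ with Lipschitz derivative whose problem is not $C^1$ weakly simplicial.
\item There are two strictly convex functions on $\R^2$ with compact sublevel sets whose Pareto set is not the image of any differentiable curve.
\end{enumerate}
\end{proposition}

Theorem~\ref{thm:main} rests on the following result, in which convexity plays no role.

\begin{theorem}\label{thm:null}
Let $N\subseteq\R^d$ have Lebesgue measure zero, and let $\ep>0$.
There is a differentiable Lipschitz mapping $g:\R^d\to\R^d$ such that $|g(u)-u|\le\ep$ for all $u$, and
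\[
Dg(u)=0\quad\text{whenever}\quad g(u)\in N.
\]
\end{theorem}

\begin{remark}
We do not claim that $g$ or $\phi$ is injective.
For $d\ge2$, the mapping $g$ cannot in general be quasiconformal.
Indeed, the averages of the Jacobian of $g^{-1}$ would then tend to infinity at every point of $N$, and this is impossible for a suitable compact null set by \cite{QC}; see also the earlier planar construction of Bishop \cite{Bi}.
\end{remark}

\section{Preliminaries for the proof of Theorem~\ref{thm:main}}\label{sec:pre}

We write $|E|$ for the Lebesgue measure of a set $E$, and $B(u,r)$ for an open ball.
For a matrix $P$, the symbol $\|P\|$ denotes the \emph{sum of its singular values}, while $\|P\|_{\rm op}$ and $\|P\|_F$ are the operator and Frobenius norms.
The norm $\|\cdot\|$ is dual to $\|\cdot\|_{\rm op}$ under the pairing $A:P=\tr(A^TP)$.
Unless we say otherwise, the constants in $O(\cdot)$ and the positive constants $c,c'$ depend only on the dimension $d$.

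Let $\cM$ be the centered Hardy--Littlewood maximal operator.
The set $\{\cM1_E>s\}$ is open and has measure $O(|E|/s)$ \cite[Chapter~I]{S}.
Fix a smooth probability density $\zeta$ supported in $B(0,1)$, and put $\zeta_s(u)=s^{-d}\zeta(u/s)$.

The plan is to lower $\|Dg\|$ by a small factor on the preimage of a set of small measure, first for linear $g$ (Lemma~\ref{lem:linear}) and then for Lipschitz $g$ (Lemma~\ref{lem:step}).
Iteration makes $\|Dg\|$ small there, and does so in such a way that the change in the difference quotients at a point is paid for by the decrease of $\|Dg\|$ at that same point (Lemma~\ref{lem:key}).
This is what preserves differentiability in the limit.

\subsection{Linear mappings}

\begin{lemma}\label{lem:matrix}
\begin{enumerate}
\item If $S$ is diagonal with diagonal entries at least $s>0$, then $\|S+Y\|\le\tr S+\tr Y+\|Y\|^2/(2s)$.
\item If $P\ne0$ and $\Gamma$ is symmetric with $0\le\Gamma\le\Id$, then
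\[
\|P(\Id-\Gamma)\|\le\|P\|-\frac{\tr(P\Gamma P^T)}{2\|P\|}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), use $\|AB\|\le\frac12(\|A\|_F^2+\|B\|_F^2)$ with $A=S^{1/2}$ and $B=S^{-1/2}(S+Y)$, and expand.
For (2), let $\sigma_i$ and $\sigma_i'$ be the ordered singular values of $P$ and $P(\Id-\Gamma)$.
Then $\sigma_i'\le\sigma_i$, so
\[
2\|P\|\sum_i(\sigma_i-\sigma_i')\ge\sum_i(\sigma_i^2-\sigma_i'^2)
=\tr\big(P(2\Gamma-\Gamma^2)P^T\big)\ge\tr(P\Gamma P^T).\qedhere
\]
\end{proof}

The use of a weak type estimate in the next proof is taken from De Philippis and Rindler \cite{DR}.
A related Lusin type statement for singular measures is due to De Masi and Marchese \cite{DM}.

\begin{lemma}\label{lem:div}
Let $1\le k\le d$ and $\ell>0$, and let $E\subseteq\R^k$ be open with $|E|\le\ell^k/2$.
There is a Lipschitz mapping $V:\R^k\to\R^k$ with $V=O(\ell)$, $DV=O(1)$, and $\dv V=1$ almost everywhere on $E$.
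\end{lemma}

\begin{proof}
By scaling, let $\ell=1$.
The image $E'$ of $E$ in the torus $\R^k/\mathbb Z^k$ is open and has measure at most $1/2$.
The Calder\'on--Zygmund theorem \cite[Chapters~II and~III]{S} gives
\[
|\{|\partial_i\partial_jp|>s\}|=O\Big(s^{-1}\int|\Delta p|\Big)\qquad(s>0)
\]
for $p\in C_c^\infty(\R^k)$.
The same holds for smooth $p$ on the torus: apply the estimate to $\xi(x/R)p(x)$, where the cutoff $\xi$ equals $1$ on $[0,1]^k$, divide by $R^k$, and let $R\to\infty$.

On the torus, consider matrix fields $F=\mu\Id+\tau$, where $\mu\in C_c^\infty(E')$ and $\tau$ is smooth with divergence-free rows.
Then $\Delta\mu=\sum_{i,j}\partial_i\partial_jF_{ij}$.
Solving $\Delta p_{ij}=F_{ij}-\int F_{ij}$, we get
\[
\mu-\int\mu=\sum_{i,j}\partial_i\partial_jp_{ij}.
\]
The left side equals $-\int\mu$ on a set of measure at least $1/2$.
The weak type estimate therefore gives $|\int\mu|=O(\int\|F\|)$.
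Thus $F\mapsto\int\mu$ is a well-defined bounded linear functional on a subspace of $L^1$.
By the Hahn--Banach theorem, it equals $\int A:F$ for a measurable matrix field $A=O(1)$.

Taking $\tau=0$ shows that $\tr A=1$ almost everywhere on $E'$.
Taking $\mu=0$ shows that the rows of $A$ annihilate all smooth divergence-free fields, including the constant ones.
By Fourier series, $A=DV$ for a periodic Lipschitz $V$.
Normalize it by $V(0)=0$.
\end{proof}

Lemma~\ref{lem:div} suffices for well-conditioned linear mappings.
A nearly singular mapping is first collapsed onto planes that meet the given set in small measure.
Such an averaging over translates is familiar from the Federer--Fleming deformation and from Guth's work \cite{G}.

\begin{lemma}\label{lem:linear}
There is $C_1=C_1(d)\ge1$ with the following property.
Given a $d\times d$ matrix $P$, $0<\theta\le1/C_1$ and $\kappa>0$, there is $\delta>0$ such that every open $U\subseteq\R^d$ with $|U|<\delta$ admits a Lipschitz $h:\R^d\to\R^d$ with $|h|\le\kappa$, $\|Dh\|\le C_1\theta\|P\|$ almost everywhere, and
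\[
\|P+Dh(u)\|\le(1-\theta)\|P\|
\]
for almost every $u\in B(0,1)$ with $Pu+h(u)\in U$.
\end{lemma}

\begin{proof}
If $P=0$, take $h=0$.
Otherwise, after scaling and orthogonal changes of coordinates, $P=\diag(\sigma_1,\dots,\sigma_d)$ with $\sigma_1\ge\dots\ge\sigma_d\ge0$ and $\|P\|=1$.
Let $K$ be a large constant depending only on $d$; the constants in $O(\cdot)$ will not depend on it.

Among the $d+1$ numbers $t=\theta K^{2j}$, $0\le j\le d$, choose one for which $(t/K,Kt)$ contains no $\sigma_i$.
If $C_1\ge dK^{2d+1}$, then $Kt\le1/d\le\sigma_1$.
Let $k\ge1$ be the number of $\sigma_i$ that are at least $Kt$.
Put $S=(1+t)\diag(\sigma_1,\dots,\sigma_k)$ and $Q=S\oplus0$.
Then
\begin{equation}\label{eq:PQ}
P-Q=-tP+O(t/K).
\end{equation}

For $\ell>0$, let $\beta:\R\to\R$ be the continuous function that vanishes on $[0,\ell-\ell/K]$, has slope $K$ on $[\ell-\ell/K,\ell]$, and satisfies $\beta(s+\ell)=\beta(s)+\ell$.
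Take an orthonormal basis $n_1,\dots,n_d$ all of whose members have first coordinate $d^{-1/2}$, and put
\[
b(u)=\sum_i\beta(n_i\cdot u)\,n_i .
\]
Then $b(u)-u=O(\ell)$.
Almost everywhere $Db=K\Pi$, where $\Pi(u)$ is the orthogonal projection onto the span of some of the $n_i$.
At the points of $B(0,1)$ where $\Pi=0$, the value $b(u)$ belongs to a finite set $\Lambda$ that does not depend on $U$.

For $z\in[0,\ell]^d$, consider the open set
\[
E_z=\{w\in\R^k\mid (Sw,0)+(P-Q)y+z\in U\text{ for some }y\in\Lambda\}.
\]
Fubini's theorem gives $\int|E_z|\,dz\le\#\Lambda\cdot\ell^k|U|/\det S$.
Hence, if $\delta$ is small, we can fix $z$ with $|E_z|\le\ell^k/2$.
Let $V$ be given by Lemma~\ref{lem:div} for $E_z$.
The mapping $3tS^{-1}V$ has Lipschitz constant $O(1/K)$, so the equation
\[
(u_1,\dots,u_k)=w+3tS^{-1}V(w)
\]
defines $w$ as a bi-Lipschitz function of $(u_1,\dots,u_k)$.
Put
\[
h(u)=(P-Q)(b(u)-u)+z-(3tV(w),0).
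\]
Then $h=O(\ell)$, so $|h|\le\kappa$ if $\ell$ was chosen small.
Moreover,
\begin{equation}\label{eq:position}
Pu+h(u)=(Sw,0)+(P-Q)b(u)+z .
\end{equation}
The derivative of $-3tV(w)$ in $(u_1,\dots,u_k)$ is $Y=-3tDV(w)+O(t/K)$.
By \eqref{eq:PQ},
\[
P+Dh=\big((S+Y)\oplus0\big)+K(P-Q)\Pi=P(\Id-Kt\Pi)+O(t).
\]
In particular, $\|Dh\|=O(Kt)\le C_1\theta$ for a suitable $C_1$.

Where $\Pi\ne0$, we have $\tr(P\Pi P^T)\ge\sigma_1^2/d\ge d^{-3}$.
For large $K$, Lemma~\ref{lem:matrix}(2) gives
\[
\|P+Dh\|\le1-\frac{Kt}{2d^3}+O(t)\le1-t .
\]
If $u\in B(0,1)$, $\Pi(u)=0$ and $Pu+h(u)\in U$, then $w\in E_z$ by \eqref{eq:position}.
For almost every such $u$ we have $\dv V(w)=1$, and Lemma~\ref{lem:matrix}(1) gives
\[
\|P+Dh\|=\|S+Y\|\le(1+t)-3t+O(t/K)\le1-t .
\]
Since $t\ge\theta$, the proof is complete.
\end{proof}

\subsection{Lipschitz mappings}

We shall glue copies of Lemma~\ref{lem:linear} so that the gluing itself lowers the norm of the derivative.
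The partition of unity below is obtained by projecting onto a simplex (the ``sparsemax'' of \cite{MA}).
Its centers are put in general position, in the spirit of Thurston's jiggling \cite{T}.

\begin{lemma}\label{lem:partition}
Let $\rho:\R^d\to[0,1]$ be $\lambda$-Lipschitz with $\lambda\le10^{-3}$.
Let $v$ be any unit vector field on $\Omega=\{\rho>0\}$, and let $K\ge1$.
There are finite or infinite sequences $z_i,u_i\in\Omega$ and a locally finite, locally Lipschitz partition of unity $(\chi_i)$ on $\Omega$ with the following properties, where $A(u)=\{i\mid\chi_i(u)>0\}$.
\begin{enumerate}
\item $\#A(u)=O(1)$. If $i\in A(u)$, then $|u-u_i|\le4\rho(u)$ and $|u-z_i|\le6\rho(u)$.
\item If $i,j\in A(u)$ and $j<i$, then $|v(z_i)\cdot(u_i-u_j)|\ge c\rho(u)$.
\item Let $\bar u$ be the arithmetic mean of the $u_i$, $i\in A(u)$. For almost every $u\in\Omega$, we have $\nabla\chi_i(u)=0$ for $i\notin A(u)$, and
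\[
\nabla\chi_i(u)=\frac{K(u_i-\bar u)}{\rho(u)^2}+O\Big(\frac{K\lambda}{\rho(u)}\Big)\qquad(i\in A(u)).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
On $B(u,50\rho(u))$, the function $\rho$ lies between $0.95\rho(u)$ and $1.05\rho(u)$.
Take a maximal family of disjoint balls $B(z_i,\rho(z_i))$ with $z_i\in\Omega$.
By comparison of volumes, $B(u,30\rho(u))$ contains $O(1)$ of the $z_i$.
By maximality, one of them is within $2.1\rho(u)$ of $u$.

Choose successively $u_i=z_i+s_iv(z_i)$ with $0\le s_i\le\rho(z_i)$, so that
\[
|v(z_i)\cdot(u_i-u_j)|\ge2c\rho(z_i)\quad\text{if $j<i$ and $|z_j-z_i|\le20\rho(z_i)$.}
\]
This is possible for small $c$, since only $O(1)$ intervals of length $4c\rho(z_i)$ are forbidden for $s_i$.
Every $u\in\Omega$ is within $3.2\rho(u)$ of some $u_i$.

Put $q_i(u)=-K|u-u_i|^2/(2\rho(u)^2)$ and $\chi_i=\max\{q_i-q,0\}$, where $q(u)$ is determined by $\sum_i\chi_i(u)=1$.
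Necessarily $q\ge\max_iq_i-1$, so only indices with $|u-u_i|\le4\rho(u)$ contribute.
For these, $|u-z_i|\le5\rho(u)+\lambda|u-z_i|$.
This gives (1), (2) and local finiteness.

The number $q$ is a $1$-Lipschitz function of the relevant $q_i$ in the maximum norm, so all these functions are locally Lipschitz.
Consider a point where they and $\rho$ are differentiable.
If $i\notin A(u)$, then $\chi_i$ has a minimum there and $\nabla\chi_i=0$.
Since $\sum_i\nabla\chi_i=0$, the vector $\nabla q$ is the mean of the $\nabla q_i$ over $A(u)$.
Now (3) follows from $\nabla q_i=K(u_i-u)/\rho^2+O(K\lambda/\rho)$.
\end{proof}

\begin{lemma}\label{lem:step}
There is $C_2=C_2(d)\ge2$ such that, for $0<\theta\le1/C_2$, $L\ge1$ and $\eta>0$, some $\gamma>0$ has the following property.
Let $g:\R^d\to\R^d$ be $L$-Lipschitz, let $r:\R^d\to[0,1]$ be $1$-Lipschitz, and let $U$ be an open set with
\begin{equation}\label{eq:density}
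|U\cap B(g(u),r(u))|\le\gamma\,r(u)^d\qquad(u\in\R^d).
\end{equation}
Then there is a Lipschitz $\wt g$ with $|\wt g-g|\le\eta r$ such that, for almost every $u$ with $r(u)>0$,
\begin{align}
\|D\wt g(u)-P(u)\|&\le C_2\theta\|P(u)\|+\eta,\label{eq:step1}\\
\|D\wt g(u)\|&\le(1-\theta)\|P(u)\|+\eta\quad\text{if }\wt g(u)\in U.\label{eq:step2}
\end{align}
Here $P(u)$ is the average of $Dg$ with respect to a probability density supported in $B(u,r(u))$.
\end{lemma}

\begin{proof}
We shall choose a large $K=K(d)$, then $C_2\ge2C_1$, and then a small $\kappa=\kappa(d,L,\eta)>0$.
The constants in $O(\cdot)$ do not depend on $K$.
Put $\rho=\kappa^2r$, and on $\Omega=\{r>0\}$ put
\[
G(u)=(g*\zeta_{\kappa r(u)})(u),\qquad P(u)=(Dg*\zeta_{\kappa r(u)})(u).
\]
Then $|G-g|\le L\kappa r$.
The derivative of $g*\zeta_s$ in $s$ is $O(L)$, and the derivatives of $Dg*\zeta_s$ in $u$ and $s$ are $O(L/s)$.
Hence, for $|u'-u|\le6\rho(u)$,
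\begin{equation}\label{eq:taylor}
\begin{split}
P(u')&=P(u)+O(L\kappa),\\
G(u')&=G(u)+P(u)(u'-u)+O(L\kappa\rho(u)).
\end{split}
\end{equation}
Let $v(u)$ be a unit right singular vector for the largest singular value of $P(u)$, so that
\begin{equation}\label{eq:top}
|P(u)y|\ge d^{-1}\|P(u)\|\,|v(u)\cdot y|\qquad(y\in\R^d).
\end{equation}
Apply Lemma~\ref{lem:partition} with $\lambda=\kappa^2$, and write $\rho_i=\rho(u_i)$.

Fix a finite $\kappa$-dense subset $\mathcal P$ of $\{P\mid\|P\|\le dL\}$.
Let $\delta$ be the least of the numbers given by Lemma~\ref{lem:linear} for the data $((1+\theta)P,2\theta,\kappa)$, $P\in\mathcal P$.
Put $\gamma=\delta\kappa^{2d}$.
By \eqref{eq:density}, each set
\[
U_i=\frac{1}{5\rho_i}\Big(\big(U\cap B(g(u_i),r(u_i))\big)-G(u_i)\Big)
\]
has measure less than $\delta$.
Choose $P_i\in\mathcal P$ within $\kappa$ of $P(u_i)$, and let $h_i$ be given by Lemma~\ref{lem:linear} for $(1+\theta)P_i$ and $U_i$.
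Define
\[
F_i(u)=G(u_i)+(1+\theta)P_i(u-u_i)+5\rho_i\,h_i\Big(\frac{u-u_i}{5\rho_i}\Big).
\]
The ball $B(u_i,5\rho_i)$ contains $\{\chi_i>0\}$.
For small $\kappa$, its image under $F_i$ lies in $B(g(u_i),r(u_i))$.
Since $(1-2\theta)(1+\theta)\le1-\theta$, it follows that
\begin{equation}\label{eq:cell}
\|DF_i\|\le(1-\theta)\|P_i\|\quad\text{almost everywhere on }\{\chi_i>0\}\cap F_i^{-1}(U).
\end{equation}

Put $\wt g=\sum_i\chi_iF_i$ on $\Omega$, and $\wt g=g$ elsewhere.
Write $P=P(u)$ and $\rho=\rho(u)$.
For $i\in A(u)$, \eqref{eq:taylor} gives
\[
F_i(u)=G(u)+\theta P(u-u_i)+O(L\kappa\rho),
\]
and, almost everywhere, $DF_i(u)=P+O(\theta\|P\|+L\kappa)$.
In particular, $|\wt g-g|=O(L\kappa r)\le\eta r$.
Using $\sum_i\nabla\chi_i=0$ and Lemma~\ref{lem:partition}(3), we obtain almost everywhere on $\Omega$
\begin{equation}\label{eq:glue}
D\wt g=\sum_i\chi_iDF_i+\sum_iF_i(\nabla\chi_i)^T
=P(\Id-K\theta\Gamma)+O(\theta\|P\|+KL\kappa),
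\end{equation}
where
\[
\Gamma=\rho^{-2}\sum_{i\in A(u)}(u_i-\bar u)(u_i-\bar u)^T=O(1).
\]
For $C_2$ large in terms of $K$, and $\kappa$ small, this proves \eqref{eq:step1}, and we also have $0\le K\theta\Gamma\le\Id$.
The mapping $\wt g-g$ is continuous, vanishes off $\Omega$, and is locally Lipschitz with bounded derivative on $\Omega$.
So $\wt g$ is Lipschitz.

It remains to prove \eqref{eq:step2}.
Where $A(u)=\{i\}$, we have $\wt g=F_i$ and, almost everywhere, $D\wt g=DF_i$; thus \eqref{eq:cell} applies.
Suppose that $A(u)$ contains $j<i$.
By Lemma~\ref{lem:partition}(2), \eqref{eq:top} at $z_i$, and \eqref{eq:taylor},
\[
|P(u_i-u_j)|\ge\big(cd^{-1}\|P\|-O(L\kappa)\big)\rho .
\]
Consequently,
\[
\tr(P\Gamma P^T)\ge\frac{|P(u_i-u_j)|^2}{2\rho^2}\ge c'\|P\|^2-O(L\kappa\|P\|).
\]
Now \eqref{eq:glue} and Lemma~\ref{lem:matrix}(2) give
\[
\|D\wt g\|\le\|P\|-\tfrac12c'K\theta\|P\|+O(\theta\|P\|+KL\kappa),
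\]
which also holds when $P=0$.
For large $K$ and small $\kappa$, this implies \eqref{eq:step2}.
\end{proof}

\subsection{Modifications}

For a Lipschitz mapping $h$, put
\[
h^\sharp(u)=\sup_{u'\ne u}\frac{|h(u')-h(u)|}{|u'-u|}.
\]
This is lower semicontinuous in $u$ and a seminorm in $h$.
Let $\cC$ be the class of $C^1$ mappings $\R^d\to\R^d$ whose derivative is bounded and uniformly continuous.

\begin{definition}
A Lipschitz mapping $\wt a$ is an \emph{$\ep$-modification} of $a\in\cC$ if $|\wt a-a|\le\ep$ and
\begin{equation}\label{eq:mod}
\|D\wt a\|+C_2^{-1}(\wt a-a)^\sharp\le\|Da\|+\ep\quad\text{almost everywhere.}
\end{equation}
\end{definition}

If $\wt a\in\cC$, then \eqref{eq:mod} holds at every point, by lower semicontinuity.

\begin{lemma}\label{lem:key}
For $a\in\cC$ and $\ep>0$, there is $\delta>0$ such that every open set $U$ with $|U|<\delta$ admits an $\ep$-modification $\wt a$ of $a$ with $\|D\wt a\|\le\ep$ almost everywhere on $\wt a^{-1}(U)$.
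\end{lemma}

\begin{proof}
Put $\nu=\|Da\|$, $\nu_0=\sup\nu$ and $L=(C_2+1)\nu_0+1$.
Choose $0<\theta\le1/C_2$ with $(C_2+1)\theta\nu_0\le\ep/2$.
Put $t_j=(1-\theta)^j$, and choose $J\ge1$ with $t_J\nu_0\le\ep/2$.
In this proof, the constants in $O(\eta)$ may depend on $d$ and $J$.
Let $\eta>0$ be small, and let $\gamma$ be given by Lemma~\ref{lem:step}.
Choose $r_*\in(0,1]$ such that $\|Da(u)-Da(u')\|\le\eta$ for $|u-u'|\le r_*$.

Take $\gamma'\in(0,1)$ with $\gamma'|B(0,2L)|\le\gamma$, and define open sets $U_0\supseteq\dots\supseteq U_J$ by
\[
U_J=U,\qquad U_j=\{\cM1_{U_{j+1}}>\gamma'\}\quad(0<j<J),\qquad U_0=\R^d .
\]
By the maximal inequality, we can choose $\delta$ so that $|U|<\delta$ implies $|U_1|\le\gamma r_*^d$.

Starting with $g_0=a$, we construct Lipschitz mappings $g_j$ such that, with $\Omega_j=g_j^{-1}(U_j)$,
\begin{align}
\|Dg_j\|&\le t_j\nu+O(\eta)&&\text{almost everywhere on }\Omega_j,\label{eq:ind1}\\
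\|Dg_j-Da\|&\le C_2(1-t_j)\nu+O(\eta)&&\text{almost everywhere on }\R^d.\label{eq:ind2}
\end{align}
Suppose that $g_j$ is given, with $j<J$.
For small $\eta$, it is $L$-Lipschitz by \eqref{eq:ind2}.
Put
\[
r_j(u)=\min\{r_*,\,L^{-1}\dist(g_j(u),\R^d\setminus U_j)\},
\]
with $r_0\equiv r_*$.
This function is $1$-Lipschitz and is positive exactly on $\Omega_j$.
We claim that \eqref{eq:density} holds for $g_j$, $r_j$ and $U_{j+1}$.
If $r_j(u)=r_*$, this follows from the bound on $|U_1|$.
Otherwise $B(g_j(u),r_j(u))\subseteq B(y,2Lr_j(u))$ for some $y\notin U_j$, and it follows from $\cM1_{U_{j+1}}(y)\le\gamma'$.

Let $g_{j+1}$ be given by Lemma~\ref{lem:step}.
It equals $g_j$ off $\Omega_j$, so $\Omega_{j+1}\subseteq\Omega_j$.
For $u\in\Omega_j$, the ball $B(u,r_j(u))$ lies in $\Omega_j$.
Averaging \eqref{eq:ind1} and \eqref{eq:ind2} over it gives
\[
\|P\|\le t_j\nu+O(\eta),\qquad\|P-Da\|\le C_2(1-t_j)\nu+O(\eta).
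\]
Since $1-t_j+\theta t_j=1-t_{j+1}$, the estimates \eqref{eq:step1} and \eqref{eq:step2} yield \eqref{eq:ind1} and \eqref{eq:ind2} for $j+1$.
They also yield
\begin{equation}\label{eq:ind3}
\|Dg_{j+1}\|\le(t_j+C_2\theta)\nu+O(\eta)\quad\text{almost everywhere on }\Omega_j .
\end{equation}

We have $|g_j-a|\le J\eta r_*$.
Using this for $|u'-u|>r_*$, and \eqref{eq:ind2} for $|u'-u|\le r_*$, we find that everywhere
\begin{equation}\label{eq:ind4}
(g_j-a)^\sharp\le C_2(1-t_j)\nu+O(\eta).
\end{equation}
Put $\wt a=g_J$.
If $u\notin\Omega_{j+1}$ and $j<i<J$, then $r_i(u)=0$, so $|(g_{i+1}-g_i)(u')|\le\eta|u'-u|$ for all $u'$.
Hence $(\wt a-g_{j+1})^\sharp(u)\le J\eta$.
By \eqref{eq:ind3} and \eqref{eq:ind4}, almost everywhere on $\Omega_j\setminus\Omega_{j+1}$,
\[
\|D\wt a\|+C_2^{-1}(\wt a-a)^\sharp\le(t_j+C_2\theta+1-t_{j+1})\nu+O(\eta)\le\nu+\ep/2+O(\eta).
\]
Almost everywhere on $\Omega_J=\wt a^{-1}(U)$, \eqref{eq:ind1} and \eqref{eq:ind4} bound the same expression by $\nu+O(\eta)$, and give $\|D\wt a\|\le\ep/2+O(\eta)$.
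Since $\Omega_0=\R^d$, a sufficiently small $\eta$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $\wt a$ be an $\ep$-modification of $a\in\cC$, and put $a_s=a+(\wt a-a)*\zeta_s$.
Then $a_s\in\cC$, and $a_s\to\wt a$ uniformly as $s\to0$.
For small $s$, the mapping $a_s$ is a $2\ep$-modification of $a$, and $\|Da_s(u)\|\le2\ep$ whenever $\|D\wt a\|\le\ep$ almost everywhere on $B(u,s)$.
\end{lemma}

\begin{proof}
The first two assertions hold because $\wt a-a$ is Lipschitz.
By uniform continuity of $Da$, both $Da_s-D\wt a*\zeta_s$ and $\|Da\|*\zeta_s-\|Da\|$ tend uniformly to zero.
Also $(a_s-a)^\sharp\le(\wt a-a)^\sharp*\zeta_s$.
The remaining assertions follow by convolving \eqref{eq:mod}, and the bound on $\|D\wt a\|$, with $\zeta_s$.
\end{proof}

\begin{lemma}\label{lem:preimage}
Let $a\in\cC$ satisfy $\det Da\ne0$ almost everywhere.
For every ball $B$ and every $\eta>0$, there is $\ep>0$ such that $|B\cap\wt a^{-1}(T)|<\eta$ for all $\ep$-modifications $\wt a$ of $a$ and all open sets $T$ with $|T|<\ep$.
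\end{lemma}

\begin{proof}
There are balls $W_1,\dots,W_k$ and $s>0$ such that $|B\setminus\bigcup_iW_i|<\eta/3$ and $|a(u)-a(u')|\ge2s|u-u'|$ for $u,u'$ in the same $W_i$.
Choose a smooth matrix field $\Theta$, compactly supported in $B$, with $\|\Theta\|_{\rm op}\le1$ and
\[
\int\Theta:Da\ge\int_B\|Da\|-\frac{s\eta}{6C_2}.
\]
Put $h=\wt a-a$.
Integration by parts gives $\int_B\|D\wt a\|\ge\int\Theta:Da-\ep\int|\dv\Theta|$.
Together with \eqref{eq:mod}, this shows that $\int_Bh^\sharp<s\eta/3$ for small $\ep$.
Hence $|B\cap\{h^\sharp>s\}|<\eta/3$.
On $W_i\cap\{h^\sharp\le s\}$, the mapping $\wt a$ has an $s^{-1}$-Lipschitz inverse.
Therefore $|B\cap\wt a^{-1}(T)|\le2\eta/3+ks^{-d}|T|$, which is less than $\eta$ for small $\ep$.
\end{proof}

\subsection{A Lipschitz parametrization of the Pareto set}

Let $X$ and $f$ be as in Theorem~\ref{thm:main}.
The next lemma is standard; for $X=\R^n$, it is contained in \cite{MHI}.

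\begin{lemma}\label{lem:weighted}
The set $X^*(f)$ is bounded.
For $w\in\Delta^{m-1}$, the function $w\cdot f$ has a unique minimizer $x^*(w)$, and
\begin{equation}\label{eq:growth}
w\cdot f(x)\ge w\cdot f(x^*(w))+\tfrac\alpha2|x-x^*(w)|^2\qquad(x\in X).
\end{equation}
Moreover, $x^*(\Delta_I)=X^*(f_I)$ for every non-empty $I\subseteq M$.
\end{lemma}

\begin{proof}
Let $F$ be continuous and strongly convex on $X$ with parameter $\alpha$, and fix $x_0\in X$.
If $s=|x-x_0|>1$, then
\[
F\big(x_0+(x-x_0)/s\big)\le\max\{F(x_0),F(x)\}-\tfrac\alpha2(s-1).
\]
The left side is bounded below by compactness.
So $F$ has compact sublevel sets, and hence a minimizer.
Comparing the minimum with the values on a segment issuing from the minimizer, and letting the point tend to it, gives the growth estimate in \eqref{eq:growth} and uniqueness.
The Pareto set lies in the bounded set $\bigcup_i\{f_i\le f_i(x_0)\}$.

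For $w\in\Delta_I$, uniqueness shows that $x^*(w)\in X^*(f_I)$.
Conversely, let $x\in X^*(f_I)$.
Separating the disjoint convex sets $f_I(X)+[0,\infty)^I$ and $f_I(x)-(0,\infty)^I$ gives $w\in\Delta_I$ with $x=x^*(w)$.
\end{proof}

The following construction adapts Minty's parametrization of monotone operators \cite{Mi}.

\begin{lemma}\label{lem:minty}
There are $w:\R^m\to\Delta^{m-1}$ and $R>0$ such that $w$ and $x^*\circ w$ are Lipschitz, and $w_i(v)=0$ whenever $v_i\le\max_jv_j-R$.
\end{lemma}

\begin{proof}
Let $\pi$ be the nearest point projection onto $\Delta^{m-1}$.
The function
\[
\Lambda(y)=\max_{p\in\Delta^{m-1}}\big(p\cdot y-\tfrac12|p|^2\big)=\tfrac12|y|^2-\tfrac12\dist(y,\Delta^{m-1})^2
\]
has gradient $\pi$ and is non-decreasing in each variable.
The function $x\mapsto\Lambda(f(x)+v)$ is continuous, and it is a maximum of strongly convex functions with parameter $\alpha$.
By the preceding proof, it has a unique minimizer $x(v)$.
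Put $y=f(x(v))+v$ and $w(v)=\pi(y)$.

For $x'\in X$ and $0<t<1$, minimality, convexity and monotonicity give
\[
\Lambda(y)\le\Lambda\big(y+t(f(x')-f(x(v)))\big).
\]
Differentiating at $t=0$ shows that $x(v)=x^*(w(v))$.

Let $(x,w)$ and $(x',w')$ correspond to $v$ and $v'$.
By \eqref{eq:growth} and the usual inequality for a projection,
\begin{align*}
\alpha|x-x'|^2&\le(w-w')\cdot(f(x')-f(x)),\\
|w-w'|^2&\le(w-w')\cdot(f(x)-f(x')+v-v').
\end{align*}
Their sum gives $|w-w'|\le|v-v'|$ and $\alpha|x-x'|^2\le|v-v'|^2$.

Finally, $\pi(y)_i=\max\{y_i-q,0\}$ for a number $q\ge\max_jy_j-1$.
Thus $R=2K_0+1$ works, where $K_0$ bounds all the $|f_i|$ on $X^*(f)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We first deduce the main theorem from Theorem~\ref{thm:null}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $w$ and $R$ from Lemma~\ref{lem:minty}.
Put $\Psi=(x^*\circ w,\,f\circ x^*\circ w)$ if $f$ is Lipschitz on bounded sets, and $\Psi=x^*\circ w$ otherwise.
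In either case $\Psi$ is Lipschitz on $\R^m$.
By Rademacher's theorem, it is differentiable outside a null set $N$.
Let $g$ be given by Theorem~\ref{thm:null} for $N$ and $\ep=1$.

If $g(u)\notin N$, then $\Psi\circ g$ is differentiable at $u$ by the chain rule.
If $g(u)\in N$, then $|g(u')-g(u)|=o(|u'-u|)$, so $\Psi\circ g$ has derivative zero at $u$.
Therefore, with
\[
\omega(u)=w\big(g(m(R+2)u)\big),\qquad\phi=x^*\circ\omega,
\]
the mapping $\phi$ is differentiable and Lipschitz on $\R^m$, and in the first case so is $f\circ\phi$.

For $u\in\Delta_I$, the vector $v=g(m(R+2)u)$ has $\max_jv_j\ge R+1$, and $v_i\le1$ for $i\notin I$.
Hence $\omega$ maps every face into itself.
Given $p\in\Delta_I$, consider the closed sets $D_i=\{u\in\Delta_I\mid\omega_i(u)\ge p_i\}$, $i\in I$.
For $\emptyset\ne J\subseteq I$, we have $\Delta_J\subseteq\bigcup_{i\in J}D_i$, because $\sum_{i\in J}\omega_i=1$ on $\Delta_J$.
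By the Knaster--Kuratowski--Mazurkiewicz lemma, closed sets with this covering property have a common point $u$, and then $\omega(u)=p$.
Thus $\omega(\Delta_I)=\Delta_I$, and \eqref{eq:faces} follows from Lemma~\ref{lem:weighted}.
\end{proof}

It remains to prove Theorem~\ref{thm:null}.
Cover $N$ by a sequence of balls.
After treating finitely many of them by Lemmas~\ref{lem:key} and~\ref{lem:smooth}, we obtain a new mapping whose threshold $\delta$ may be smaller than the measure of the remaining balls.
We therefore build two mappings, let them treat alternate blocks of balls, and compose them.
The use of alternate blocks is borrowed from Bartoszy\'nski's decomposition of a null set into two ``small'' sets \cite{Ba}.

\begin{proof}[Proof of Theorem~\ref{thm:null}]
We may assume $\ep\le1$.
Choose open balls $B_1,B_2,\dots$ with $\sum_i|B_i|<\infty$ such that each point of $N$ lies in infinitely many of them.
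Write $kB_i$ for the concentric ball with $k$ times the radius.
Let $\rho_p$ be the least radius among $B_1,\dots,B_p$, and put
\[
T_p=\bigcup_{i\ge p}3B_i,\qquad N'=\Big\{\inf_p\cM1_{T_p}>0\Big\}.
\]
Since $|T_p|\to0$, the maximal inequality gives $|N'|=0$.

We construct $a_j,b_j\in\cC$, increasing integers $p_j$, and positive numbers $\ep_j$ with $\ep_{j+1}\le\ep_j/2$.
Let $\delta_j$ denote a number given by Lemma~\ref{lem:key} for $(b_j,\ep_j)$, and let $Z_j$ be the compact set $\{u\mid |u|\le j,\ \|Da_j(u)\|\ge1/j\}$.
We maintain the conditions
\begin{equation}\label{eq:invariant}
\det Da_j\ne0\ \text{almost everywhere},\qquad|Z_j\cap a_j^{-1}(T_{p_j})|<\delta_j/2 .
\end{equation}
To start, let $a_1$ and $b_1$ be the identity, let $\ep_1=\ep/12$, and take $p_1$ large.
The passage from $j$ to $j+1$ has three steps.

\emph{Step 1: a Lipschitz modification of $a_j$.}
Let $\ep'$ be given by Lemma~\ref{lem:preimage} for $a_j$, $B(0,j)$ and $\delta_j/2$.
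Choose $p>p_j$ with $|T_p|<\ep'$, and put
\[
\eta_j=\min\{\ep',\ \ep_j,\ 2^{-j-3}\rho_p\}.
\]
Choose $q_j>p$ and an open set $U\supseteq T_{q_j}\cup N'$ of measure so small that Lemma~\ref{lem:key} applies to $(a_j,\eta_j)$.
We obtain an $\eta_j$-modification $\wt a_j$ of $a_j$ with $\|D\wt a_j\|\le\eta_j$ almost everywhere on $\wt a_j^{-1}(U)$.
The set
\[
H_j=Z_j\cap\wt a_j^{-1}\Big(\bigcup_{p_j\le i<q_j}\overline{2B_i}\Big)
\]
is compact.
Its part coming from indices $i<p$ lies in $a_j^{-1}(T_{p_j})$, since $\eta_j<\rho_p$.
The rest lies in $\wt a_j^{-1}(T_p)$.
By \eqref{eq:invariant} and the choice of $\ep'$, we have $|H_j|<\delta_j$.

\emph{Step 2: the mapping $b_{j+1}$.}
Choose $s_j>0$ such that the open $3s_j$-neighborhood of $H_j$ has measure less than $\delta_j$.
Apply Lemma~\ref{lem:key} to $b_j$ and this neighborhood, and then Lemma~\ref{lem:smooth}.
This gives a $2\ep_j$-modification $b_{j+1}\in\cC$ of $b_j$ with
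\begin{equation}\label{eq:bsmall}
\|Db_{j+1}(v)\|\le2\ep_j\quad\text{whenever }\dist(b_{j+1}(v),H_j)\le s_j .
\end{equation}
Put $\ep_{j+1}=\min\{\ep_j/2,s_j/4\}$, and fix $\delta_{j+1}$.

\emph{Step 3: the mapping $a_{j+1}$.}
Let $Y=\{u\mid|u|\le j+1,\ \wt a_j(u)\notin U\}$.
Since $N'\subseteq U$, dominated convergence gives $p_{j+1}>q_j$ such that
\begin{equation}\label{eq:maximal}
2^d\int_Y\cM1_{T_{p_{j+1}}}(\wt a_j(u))\,du<\delta_{j+1}/4 .
\end{equation}
For $\sigma>0$, put $F=\{u\mid\dist(\wt a_j(u),\R^d\setminus U)\ge\sigma\}$.
Fix $\sigma\le\min\{\eta_j/2,\rho_{p_{j+1}}/4\}$ so small that
\begin{equation}\label{eq:layer}
|B(0,j+1)\setminus(Y\cup F)|<\delta_{j+1}/4 .
\end{equation}
Smooth $\wt a_j$ by Lemma~\ref{lem:smooth}, and add $t(\arctan u_1,\dots,\arctan u_d)$ with $t$ small.
For each $u$, the Jacobian determinant of the result is a non-zero polynomial in $t$.
By Fubini's theorem, for almost every $t$ it is non-zero for almost every $u$.
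We thus obtain a $\frac52\eta_j$-modification $\hat a\in\cC$ of $a_j$ with
\[
|\hat a-\wt a_j|\le\sigma,\qquad\|D\hat a\|\le3\eta_j\ \text{on }F,\qquad\det D\hat a\ne0\ \text{almost everywhere.}
\]
For fixed $u$, the proportion of $z\in B(0,\sigma)$ with $\hat a(u)+z\in T_{p_{j+1}}$ is at most $2^d\cM1_{T_{p_{j+1}}}(\wt a_j(u))$.
By \eqref{eq:maximal}, we can choose $z\in B(0,\sigma)$ such that $a_{j+1}=\hat a+z$ satisfies
\[
|Y\cap a_{j+1}^{-1}(T_{p_{j+1}})|<\delta_{j+1}/4 .
\]
The set $F$ misses $Z_{j+1}$, because $3\eta_j\le2^{-j-1}<1/(j+1)$.
With \eqref{eq:layer}, this proves \eqref{eq:invariant} for $j+1$.
The mapping $a_{j+1}$ is a $3\eta_j$-modification of $a_j$.
Since $3B_i\subseteq U$ for $i\ge q_j$, the definition of $F$ also gives
\begin{equation}\label{eq:asmall}
\|Da_{j+1}(u)\|\le3\eta_j\quad\text{whenever $\wt a_j(u)\in2B_i$ with $q_j\le i<p_{j+1}$.}
\end{equation}
This completes the construction.

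\emph{The limits.}
The sequences $a_j$ and $b_j$ converge uniformly to mappings $a$ and $b$, each within $6\ep_1=\ep/2$ of the identity.
By \eqref{eq:mod}, the derivatives of $a_j$ and $b_j$ have norm at most $d+1$, so $a$ and $b$ are Lipschitz.
Summing \eqref{eq:mod}, we find at \emph{every} point $u$ that
\[
\sum_j(a_{j+1}-a_j)^\sharp(u)\le C_2(d+1).
\]
Hence $Da_j(u)$ converges, and $(a-a_j)^\sharp(u)\to0$.
It follows that $a$ is differentiable at $u$, with $Da(u)=\lim_jDa_j(u)$.
The same holds for $b$.
So $g=a\circ b$ is differentiable, Lipschitz, and within $\ep$ of the identity.
Our choices also ensure that
\begin{equation}\label{eq:close}
|a-\wt a_j|\le\tfrac12\rho_{p_{j+1}}+3\sum_{k>j}\eta_k\le\rho_{p_{j+1}},\qquad
|b-b_{j+1}|\le4\ep_{j+1}\le s_j .
\end{equation}

Suppose that $g(v)\in N$, and put $u=b(v)$.
For infinitely many $j\ge|u|$, there is $i$ with $p_j\le i<p_{j+1}$ and $a(u)\in B_i$.
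Then $\wt a_j(u)\in2B_i$ by \eqref{eq:close}, and one of the following occurs.
\begin{itemize}
\item $i\ge q_j$. Then $\|Da_{j+1}(u)\|\le3\eta_j$ by \eqref{eq:asmall}.
\item $u\notin Z_j$. Then $\|Da_j(u)\|<1/j$.
\item $i<q_j$ and $u\in Z_j$. Then $u\in H_j$, so $\|Db_{j+1}(v)\|\le2\ep_j$ by \eqref{eq:bsmall} and \eqref{eq:close}.
\end{itemize}
One of these cases occurs infinitely often.
Therefore $Da(u)=0$ or $Db(v)=0$, and $Dg(v)=Da(u)Db(v)=0$.
\end{proof}

We finish this section with the two examples that show sharpness.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(1) Enumerate the rational numbers as $q_1,q_2,\dots$, and put
\[
\lambda(s)=2s+\sum_{k\ge1}2^{-k}\big(|s-q_k|-|q_k|\big).
\]
This convex function has difference quotients in $[1,3]$ and a corner at every rational number.
The functions
\[
f_1(x)=\int_0^{x_1}\lambda(s)\,ds+\frac12\sum_{i=2}^nx_i^2,\qquad f_2=\dots=f_m=f_1-x_1-x_2
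\]
are strongly convex and have Lipschitz gradients.
By Lemma~\ref{lem:weighted},
\[
X^*(f_{\{1,2\}})=\{(s,\lambda(s),0,\dots,0)\mid0\le\lambda(s)\le1\}.
\]
If a $C^1$ curve $\phi$ had this image, then $\phi_1'$ would be non-zero on some interval.
Then $\lambda=\phi_2\circ\phi_1^{-1}$ would be differentiable on an interval, a contradiction.

(2) Let $\lambda$ be continuous, periodic and nowhere differentiable.
Choose smooth periodic $\lambda_k$ with $|\lambda_k-\lambda|\le1/k$.
Choose $C^2$ functions $\Phi_k$ with $|\Phi_k'|\le1$ that vanish on $[-1/k,1/k]$ and satisfy $\Phi_k''>0$ elsewhere.
Take $c_k>0$ with $c_k(1+\sup|\lambda_k''|)\le2^{-k}$, and put
\[
f_1(x)=x_1^2+\sum_{k\ge1}c_k\Phi_k(x_2-\lambda_k(x_1)),\qquad f_2(x)=f_1(x)-2x_1 .
\]
Both functions have compact sublevel sets.
Each function $2^{-k-1}x_1^2+c_k\Phi_k(x_2-\lambda_k(x_1))$ has positive semidefinite Hessian.
So $f_1-x_1^2/2$ is convex, and $f_1$ is strictly convex on every non-vertical line.
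It is also strictly convex on vertical lines, since $x_2\ne\lambda(x_1)$ implies $\Phi_k''(x_2-\lambda_k(x_1))>0$ for large $k$.

The series is non-negative and vanishes exactly when $x_2=\lambda(x_1)$.
Hence the Pareto set is the graph of $\lambda$ over $[0,1]$.
Suppose that a differentiable curve $\phi$ has this image.
By the mean value theorem, $\phi_1'(t_0)\ne0$ at some interior point $t_0$.
By the intermediate value theorem, each $s$ near $s_0=\phi_1(t_0)$ equals $\phi_1(t(s))$, where $t(s)\to t_0$ as $s\to s_0$.
Then $\lambda$ has derivative $\phi_2'(t_0)/\phi_1'(t_0)$ at $s_0$, a contradiction.
\end{proof}

\section{Application to B\'ezier simplices}\label{sec:app}

In \cite{MHI}, Theorem~\ref{thm:old} is used to approximate the Pareto set and front of the elastic net by a B\'ezier simplex.
Theorem~\ref{thm:main} gives a rate for such approximations, for every strongly convex $f:\R^n\to\R^m$.
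Let $\Phi=(\phi,f\circ\phi)$, with $\phi$ as in the theorem, and let $L$ be its Lipschitz constant.
Consider the B\'ezier simplex of degree $k$ given by
\[
\mathcal B_k(w)=\sum_{i_1+\dots+i_m=k}\frac{k!}{i_1!\cdots i_m!}\,w_1^{i_1}\cdots w_m^{i_m}\,\Phi(i/k).
\]

\begin{corollary}
We have $|\mathcal B_k-\Phi|\le Lk^{-1/2}$ on $\Delta^{m-1}$.
Moreover, $|\mathcal B_k(w)-\Phi(w)|=o(k^{-1/2})$ at every $w\in\Delta^{m-1}$.
\end{corollary}

\begin{proof}
Let $k\xi$ have the multinomial distribution with parameters $k$ and $w$.
Then $\mathcal B_k(w)=\mathbb E\Phi(\xi)$, $\mathbb E\xi=w$ and $\mathbb E|\xi-w|^2\le1/k$, which gives the first bound.
For each $\eta>0$, differentiability at $w$ provides $C$ with
\[
|\Phi(\xi)-\Phi(w)-D\Phi(w)(\xi-w)|\le\eta|\xi-w|+C|\xi-w|^2 .
\]
Taking expectations bounds the error by $\eta k^{-1/2}+C/k$.
\end{proof}

This is an existence statement: our construction of $\phi$ does not provide a practical algorithm.

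\section{Conclusions}\label{sec:con}

Strong convexity alone gives a parametrization of the Pareto sets of all subproblems that is Lipschitz and differentiable at every point.
Continuous differentiability can fail already for two objectives of two variables.
The change of variables behind this result applies to every Lipschitz mapping between Euclidean spaces.
We do not know whether the mapping in Theorem~\ref{thm:null} can always be chosen to be a homeomorphism when $d\ge2$.

\end{document}
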